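\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\lral}{\mathop{\Longrightarrow}\limits}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\At}{\mathit{At}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\bin}{\mathit{bin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ttup}[1]{[\![#1]\!]}

\begin{document}

\pagestyle{plain}

\title{The Complexity of Identifying Neutral Arguments in Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Payet and Mesnard extended the lifting lemma by exempting some arguments, called neutral, from the subsumption test, provided that they satisfy a condition. They gave two sufficient syntactic criteria for neutrality and asked for semantic ones. We determine how far such criteria can go. We use their original definition, which ranges over arbitrary queries, with conditions that are non-empty and closed under renaming. For conditions of the form ``is an instance of $u$'', neutrality is EXPTIME-complete, already for two binary clauses, and $u$ may need doubly exponential size. Other conditions yield no further neutral arguments if some relation symbol has two clauses with non-unifiable heads. For arbitrary programs and conditions, neutrality is $\Sigma^0_2$-complete, and there is a program with an argument whose neutrality cannot be witnessed by decidable conditions.
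\end{abstract}

\section*{Contents}
\begin{enumerate}
\item Introduction
\item Preliminaries
\item Ground Invariants
\item Lower Bounds for Associated Terms
  \begin{enumerate}
  \item[4.1] Scanning a Grid with Two Clauses
  \item[4.2] The Size of Associated Terms
  \item[4.3] The Complexity of Instance-Neutrality
  \end{enumerate}
\item Lower Bounds for Arbitrary Term-Conditions
  \begin{enumerate}
  \item[5.1] The Program of a Counter Machine
  \item[5.2] Its DN Filters
  \item[5.3] Undecidability Results
  \end{enumerate}
\item Related Works
\item Conclusion
\item Bibliography
\item Proofs
\end{enumerate}

\section{Introduction}

The lifting lemma says that an SLD-derivation can be replayed from any more general query \cite{Apt97}. It underlies the simplest test for non-termination: an atom loops if it calls an atom more general than itself. This test is defeated by arguments that grow, such as accumulators.

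Payet and Mesnard \cite{PM02} deal with such arguments by means of \emph{filters}. A filter $\Delta$ distinguishes some arguments and attaches a \emph{term-condition} to each. A query is \emph{$\Delta$-more general} than another if its distinguished arguments satisfy their conditions and its remaining arguments are more general. The filter is \emph{derivation neutral} (DN) if single derivation steps can be lifted along this relation.

\begin{theorem}[$\Delta$-Lifting \cite{PM02}]\label{th-lifting}
  Let $\Delta$ be DN for a program $P$, and let $Q'$ be $\Delta$-more general than $Q$. Every SLD-derivation from $Q$ can be replayed from $Q'$, with the same clauses and selected positions, through $\Delta$-more general queries.
\end{theorem}

To use this theorem, one has to find DN filters. Two syntactic criteria are offered in \cite{PM02}. The stronger one associates a term $u$ with each distinguished argument and uses the condition ``is an instance of $u$''. We call filters of this form \emph{instance filters}. The criterion requires, among other things, that $u$ be an instance of the corresponding argument of each head and more general than the corresponding argument of each body atom. It misses some DN instance filters.

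\begin{example}
  Consider the clause $p(g(x),y)\leftarrow p(y,g(g(x)))$. No term is both an instance of $g(x)$ and more general than $y$, so the criterion rejects the first argument. Yet the filter that requires both arguments to be instances of $g(z)$ is DN. By Theorem~\ref{th-lifting}, it shows that $p(g(a),g(a))$ loops. \qed
\end{example}

Some DN filters are not instance filters at all.

\begin{example}\label{ex-total}
  For the clause $p(g(x))\leftarrow p(x)$, the condition ``has the form $g^n(z)$ with $n\geq 0$ and $z$ a variable'' gives a DN filter. No instance filter that distinguishes the argument is DN, because every ground atom eventually fails. \qed
\end{example}

The conclusion of \cite{PM02} asks for more abstract or semantic criteria for identifying neutral arguments. We determine what a complete criterion must cost. Call an argument \emph{neutral} if some DN filter distinguishes it, and \emph{instance-neutral} if some DN instance filter does. We keep the definition of DN from \cite{PM02}, in which queries may have several atoms. We require term-conditions to be non-empty, since otherwise every argument is vacuously neutral. We also require them to be closed under renaming, as the later paper \cite{PM06} does. Our results are as follows.

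\begin{enumerate}
\item Instance-neutrality is EXPTIME-complete. Hardness holds for programs made of two clauses $p(s)\leftarrow p(t_0)$ and $p(s)\leftarrow p(t_1)$. For some such programs, of size $O(n)$, a suitable associated term exists but must have more than $2^{2^n}$ symbols. Doubly exponential size always suffices (Theorems~\ref{th-upper}, \ref{th-size} and~\ref{th-exptime}).
\item A DN filter that leaves at least one argument undistinguished is contained in a DN instance filter. Hence neutrality and instance-neutrality coincide when some relation symbol has two clauses with non-unifiable heads. For these programs the bounds above hold whatever term-conditions are allowed (Corollary~\ref{cor-collapse}, Theorems~\ref{th-size} and~\ref{th-exptime}).
\item For arbitrary programs, neutrality is $\Sigma^0_2$-complete. So no sound, recursively enumerable system of criteria finds all neutral arguments. Moreover, some program has a neutral argument that no DN filter with decidable term-conditions distinguishes (Theorems~\ref{th-sigma} and~\ref{th-undecidable}).
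\end{enumerate}

Section~\ref{sec-prelim} fixes the definitions. Section~\ref{sec-inv} relates DN filters to invariant sets of ground terms and gives the upper bound of item~1. Sections~\ref{sec-exp} and~\ref{sec-sigma} contain the lower bounds, and Section~\ref{sec-related} compares them with earlier results. Two longer proofs are postponed to the appendices.

\section{Preliminaries}\label{sec-prelim}

Our terminology for logic programs is that of \cite{Apt97}. Terms are finite, and a program is a finite set of definite clauses. The language contains a binary function symbol $f$ and infinitely many constants, including $a$ and $a'$. The \emph{size} $|\cdot|$ of a term or program is its number of symbol occurrences. A term is \emph{linear} if no variable occurs twice in it. Subterms are addressed by \emph{paths}.

We write $Q\lral_c Q_1$ for an SLD-derivation step with the clause $c$. Once the selected atom is fixed, the resolvent $Q_1$ is unique up to renaming.

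Every non-empty set of terms has a least general generalization, or \emph{lgg}. For finite sets see \cite{Plotkin70}. The infinite case follows because a term has finitely many generalizations up to renaming.

An \emph{argument} of a program $P$ is a pair $(p,i)$, where $p$ is a relation symbol of $P$ and $1\leq i\leq \mathit{arity}(p)$.

\begin{definition}[Filter]
  A \emph{term-condition} is a non-empty set of terms that contains all variants of its members. A \emph{filter} $\Delta$ consists of a set $\tau$ of \emph{distinguished} arguments and a term-condition $S_b$ for each $b\in\tau$. It is \emph{total} if $\tau$ contains all the arguments of $P$, and \emph{partial} otherwise. It is an \emph{instance filter} if each $S_b$ is the set of instances of an \emph{associated term} $u_b$.
\end{definition}

Instance filters are the filters $\Delta[\tau^+]$ of \cite{PM02}. For an atom or query $Q$, we write $Q^+$ for the tuple of terms at its distinguished arguments and $Q^-$ for the tuple of the other terms. We say that $Q$ \emph{satisfies} $\Delta$ if each term of $Q^+$ belongs to the corresponding set $S_b$.

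\begin{definition}[Derivation Neutral \cite{PM02}]
  A query $Q'$ is \emph{$\Delta$-more general} than $Q$ if both have the same sequence of relation symbols, $Q'$ satisfies $\Delta$, and $Q^-$ is an instance of $Q'^-$.

  The filter $\Delta$ is \emph{DN for $P$} if the following holds for all $c\in P$. Whenever $Q\lral_c Q_1$ and $Q'$ is $\Delta$-more general than $Q$, there is a step $Q'\lral_c Q'_1$ that selects the atom in the same position, with $Q'_1$ $\Delta$-more general than $Q_1$.
\end{definition}

\begin{proposition}\label{prop-basic}
  \begin{enumerate}
  \item If $\Delta$ is DN for $P$, then every resolvent of a query satisfying $\Delta$ with a clause of $P$ satisfies $\Delta$.
  \item A total filter $\Delta$ is DN for $P$ iff, for each query satisfying $\Delta$, each atom of this query and each clause of $P$ for the relation symbol of this atom, the resolvent exists and satisfies $\Delta$.
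  \end{enumerate}
\end{proposition}
\begin{proof}
  A query that satisfies $\Delta$ is $\Delta$-more general than itself, which gives item~1. If $\Delta$ is total, such a query is $\Delta$-more general than every query with the same sequence of relation symbols. This includes the query whose arguments are distinct variables, to which every clause with the right relation symbol applies. Item~2 follows. \qed
\end{proof}

\section{Ground Invariants}\label{sec-inv}

We first replace the operational definition by one that only mentions ground terms.

\begin{definition}[Separation, Ground Invariant]
  A set $\tau$ of arguments is \emph{separated} if, in each clause $H\leftarrow\B$ of $P$, no variable of $H^+$ occurs in $H^-$ or $\B^-$.

  A \emph{ground invariant} for $\tau$ is a family $(G_b)_{b\in\tau}$ of non-empty sets of ground terms with the following properties. Let $H\leftarrow\B$ be any clause of $P$, and let $G_H$ be the product of the sets $G_b$ over the distinguished arguments $b$ of $H$.
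  \begin{description}
  \item[(I1)] Every tuple of $G_H$ is an instance of $H^+$.
  \item[(I2)] If $\sigma$ makes the clause ground and $H^+\sigma\in G_H$, then each term of $\B^+\sigma$ belongs to the corresponding set $G_b$.
  \end{description}
\end{definition}

\begin{theorem}\label{th-invariant}
  \begin{enumerate}
  \item Let $\Delta$ be DN for $P$, and suppose that $\Delta$ is partial or is an instance filter. Then $\tau$ is separated, and the sets of ground instances of the members of the $S_b$ form a ground invariant.
  \item Let $\tau$ be separated and let $(G_b)$ be a ground invariant for $\tau$. Then the instance filter that associates the lgg of $G_b$ with each $b\in\tau$ is DN for $P$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix 1. \qed
\end{proof}

We call a program \emph{branching} if it has two clauses for the same relation symbol whose heads, renamed apart, do not unify. The usual program for \texttt{append} is an example.

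\begin{corollary}\label{cor-collapse}
  For every partial DN filter there is a DN instance filter with the same distinguished arguments and with term-conditions that contain the given ones. In a branching program, every DN filter is partial, so every neutral argument is instance-neutral.
\end{corollary}
\begin{proof}
  Apply both items of Theorem~\ref{th-invariant} to obtain terms $u_b$. Let $t\in S_b$. Replacing the variables of $t$ by distinct new constants gives an instance of $u_b$. Hence $t$ is an instance of $u_b$.

  Now suppose that a total filter $\Delta$ is DN, and let $c_1$ and $c_2$ be clauses for the same symbol $p$. Take an atom $A$ with symbol $p$ that satisfies $\Delta$, and resolve the first atom of the query $A,A$ with $c_1$. By Proposition~\ref{prop-basic}, the second atom becomes an instance of the head of $c_1$ that satisfies $\Delta$. It therefore unifies with a fresh variant of the head of $c_2$. So the program is not branching. \qed
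\end{proof}

Example~\ref{ex-total} shows that the first claim fails for total filters. Ground invariants also lead to a decision procedure.

\begin{theorem}\label{th-upper}
  Instance-neutrality is decidable in time $2^{\poly(|P|)}$. Every instance-neutral argument is distinguished by a DN instance filter whose associated terms have size at most $2^{2^{\poly(|P|)}}$.
\end{theorem}
\begin{proof}
  See Appendix 2. \qed
\end{proof}

\section{Lower Bounds for Associated Terms}\label{sec-exp}

We now show that both bounds of Theorem~\ref{th-upper} have the right order of growth.

\subsection{Scanning a Grid with Two Clauses}

We write $\tup{t_1,\dots,t_k}$ for $f(t_1,f(t_2,\dots f(t_k,a)\dots))$. A \emph{window} is an array of terms indexed by $(\alpha,\beta)\in\{0,1\}\times\{0,1,2\}$, coded as such a tuple of six terms.

\begin{definition}[Grid Problem]
  A \emph{grid problem} consists of an integer $n\geq1$ written in unary, a term $k$, and windows $K_1,\dots,K_m$ with $m\geq 1$. Let $N:=2^n$. A \emph{grid} is an array of ground terms $e_{i,j}$ with $0\leq i<2N$ and $0\leq j<3N$. Its \emph{window at $(i,j)$} is $(e_{i+\alpha,j+\beta})_{\alpha,\beta}$. The grid is a \emph{solution} if $e_{0,0}$ is an instance of $k$ and, for all $i,j<N$, the window at $(i,j)$ is an instance of each of $K_1,\dots,K_m$.
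\end{definition}

\begin{lemma}\label{lem-grid}
  From a grid problem, one can compute in polynomial time a program
  \[P=\{\,p(s)\leftarrow p(t_0),\quad p(s)\leftarrow p(t_1)\,\}\]
  of size $O(n+|k|+\sum_l|K_l|)$, with $\Var(t_0,t_1)\subseteq\Var(s)$, such that:
  \begin{enumerate}
  \item if the problem has a solution, then $\{(p,1)\}$ has a ground invariant;
  \item for each member $g$ of such a ground invariant, there is a solution whose entries $e_{i,j}$ with $i,j\leq N$ are subterms of $g$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We store a grid in six binary trees. Let $\bin(i)$ be the $n$-bit expansion of $i<N$, most significant bit first, and read the bits $0$ and $1$ as ``left'' and ``right''. The grid \emph{read from} a ground window $E$ is defined as follows: for $i,j<N$, the entry $e_{\alpha N+i,\,\beta N+j}$ is the subterm of $E_{\alpha,\beta}$ at the path $\bin(i)\bin(j)$, or $a$ if there is no such path.

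  For $0\leq d<2n$ and $\varepsilon\in\{0,1\}$, define windows $H_d$ and $O_{d,\varepsilon}$ by their entries at $(\alpha,\beta)$:
  \[\begin{array}{l@{\qquad}l@{\qquad}l}
    & H_d & O_{d,\varepsilon}\\[0.5ex]
    d<n: & f(x^d_{2\alpha,\beta},\,x^d_{2\alpha+1,\beta}) & x^d_{\alpha+\varepsilon,\beta}\\[0.5ex]
    d\geq n: & f(x^d_{\alpha,2\beta},\,x^d_{\alpha,2\beta+1}) & x^d_{\alpha,\beta+\varepsilon}\;.
  \end{array}\]
  The \emph{selection} of $\varepsilon$ at stage $d$ maps a window $H_d\sigma$ to $O_{d,\varepsilon}\sigma$.

  Start from $E$ and perform selections at stages $0,1,\dots$, assuming that they are defined. Suppose that the first $d\leq n$ bits spell the number $i'$, and write $i'+\alpha=\alpha'2^d+i''$ with $0\leq i''<2^d$. By induction on $d$, the current entry $(\alpha,\beta)$ is the subterm of $E_{\alpha',\beta}$ at the $d$-bit path $i''$. The last $n$ stages act on columns in the same way. So the selections along $\bin(i)\bin(j)$ produce the window at $(i,j)$ of the grid read from $E$.

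  Let $R$ be the window whose entry $(0,0)$ is $f(\dots f(f(k,y_1),y_2)\dots,y_{2n})$ and whose other entries are further new variables. Rename $R$ and the $K_l$ so that $R$, the $H_d$ and the $K_l$ are pairwise variable disjoint, and set
  \begin{align*}
    s&:=\tup{R,\;H_0,\;H_1,\dots,H_{2n-1},\;K_1,\dots,K_m},\\
    t_\varepsilon&:=\tup{R,\;R,\;O_{0,\varepsilon},\dots,O_{2n-2,\varepsilon},\;
      \underbrace{O_{2n-1,\varepsilon},\dots,O_{2n-1,\varepsilon}}_{m}}.
  \end{align*}
  Thus each clause keeps the first component, copies it to stage $0$, and moves the content of every stage one selection forward.

  \emph{Item 1.} Let $E$ be the window of six complete binary trees of height $2n$ with the entries of the solution attached at their leaves. Let $G$ be the set of all terms $\tup{E,W_0,\dots,W_{2n-1},W_{2n},\dots,W_{2n}}$, where each $W_d$ is obtained from $E$ by some $d$ selections. Every member of $G$ has the form $s\sigma$, and then $t_0\sigma$ and $t_1\sigma$ are in $G$.

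  \emph{Item 2.} Let $E$ be the first component of $g$, and consider the grid read from $E$. As $E$ is an instance of $R$, the entry $e_{0,0}$ is an instance of $k$. Let $i,j<N$. Apply either clause to $p(g)$, and then the clauses named by the bits of $\bin(i)\bin(j)$. By (I1) and (I2), every term obtained is an instance of $s$. In the last one, each of the final $m$ components is the window at $(i,j)$. So this window consists of subterms of $g$ and is an instance of every $K_l$. \qed
\end{proof}

For $P$ as in the lemma, let $\widehat P$ be the branching program obtained by adding the facts $q(a)$ and $q(a')$. The set $\{(p,1)\}$ is separated in both programs, and the new facts impose nothing on it. Theorem~\ref{th-invariant}, Corollary~\ref{cor-collapse} and Lemma~\ref{lem-grid} give:

\begin{corollary}\label{cor-grid}
  The grid problem has a solution iff $(p,1)$ is instance-neutral in $P$, iff $(p,1)$ is neutral in $\widehat P$.
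\end{corollary}

\subsection{The Size of Associated Terms}

Under the criterion of \cite{PM02}, the term associated with $(p,1)$ generalizes $t_0$, so it is smaller than the program. A complete method cannot keep this property.

\begin{theorem}\label{th-size}
  For each $n\geq1$ there is a program $P_n$ of size $O(n)$, made of two binary clauses, such that:
  \begin{enumerate}
  \item $(p,1)$ is instance-neutral in $P_n$, and its associated term in any DN instance filter has size greater than $2^{2^n}$;
  \item $(p,1)$ is neutral in $\widehat P_n$, and every member of its term-condition in any DN filter for $\widehat P_n$ has size greater than $2^{2^n}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $k$ be a variable and $m=1$. Let $K_1$ have $x$ at $(0,0)$, $f(x,x)$ at $(0,1)$, and distinct new variables elsewhere. Taking for $e_{i,j}$ the complete binary tree of height $j$ with leaves $a$ gives a solution. In every solution $e_{0,j+1}=f(e_{0,j},e_{0,j})$ for $j<N$, so $|e_{0,N}|>2^N$.

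  Let $t$ belong to the term-condition of $(p,1)$ in a filter as in item~1 or~2. Replacing the variables of $t$ by $a$ preserves its size and, by Theorem~\ref{th-invariant}, gives a member of a ground invariant. By Lemma~\ref{lem-grid}, this member contains the entry $e_{0,N}$ of a solution. \qed
\end{proof}

These terms have height at least $2^n$, so they remain exponentially large even if equal subterms are shared.

\subsection{The Complexity of Instance-Neutrality}

\begin{theorem}\label{th-exptime}
  Instance-neutrality is EXPTIME-complete, even for programs of the form given in Lemma~\ref{lem-grid}. Neutrality in branching programs is EXPTIME-complete.
\end{theorem}
\begin{proof}
  Membership follows from Theorem~\ref{th-upper} and Corollary~\ref{cor-collapse}. By Corollary~\ref{cor-grid}, it remains to reduce any language $\mathcal{K}$ in EXPTIME to the solvability of grid problems.

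  \emph{A computation table.} From a word $w$, compute in polynomial time a number $n$ in unary and a deterministic one-tape Turing machine with the following behavior. It starts in state $q_0$ on cell $1$ of a blank tape, writes $w$, and never moves left of cell $1$. It halts in fewer than $N/2$ steps, where $N=2^n$, and it rejects iff $w\notin\mathcal{K}$.

  Let $T(i,j)$ be the content of cell $j$ at time $i$, paired with the state if the head is there. The halting configuration is repeated forever, and $T(i,0)$ is a new symbol $\#$. Thus $T(0,1)=(q_0,\square)$ and $T(0,j)=\square$ for $j\geq2$. Moreover,
  \[T(i+1,j+1)=\delta\big(T(i,j),T(i,j+1),T(i,j+2)\big)\]
  for a function $\delta$ whose table has polynomial size.

  \emph{Rules.} The \emph{labels} are the symbols of the table and three new symbols $\mathsf S$, $\mathsf Z$ and $\bot$. A \emph{rule} has the form $\lambda_1\cdots\lambda_r\Rightarrow\lambda$ at $(\alpha,\beta)$. Its \emph{application at $(i,j)$}, for $i,j<N$, says: if the cell $(i,j+l-1)$ carries $\lambda_l$ for $l=1,\dots,r$, then the cell $(i+\alpha,j+\beta)$ carries $\lambda$. We consider the least labeling in which $(0,0)$ carries $\mathsf S$ and $\#$ and which is closed under these rules:
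  \begin{itemize}
  \item $\mathsf S\Rightarrow(q_0,\square)$, \ $\mathsf S\Rightarrow\mathsf Z$, \ $\mathsf Z\Rightarrow\mathsf Z$ \ and \ $\mathsf Z\Rightarrow\square$, all at $(0,1)$;
  \item $\#\Rightarrow\#$ at $(1,0)$;
  \item $\lambda_1\lambda_2\lambda_3\Rightarrow\delta(\lambda_1,\lambda_2,\lambda_3)$ at $(1,1)$, for all symbols $\lambda_1,\lambda_2,\lambda_3$ of the table;
  \item $\lambda\Rightarrow\bot$ at $(0,1)$, for each symbol $\lambda$ that contains the rejecting state.
  \end{itemize}
  By induction, the only symbol of the table that $(i,j)$ can carry is $T(i,j)$, and it does carry it if $i+j\leq N$. So some cell carries $\bot$ iff $w\notin\mathcal{K}$.

  \emph{The grid problem.} Following \cite{DKM84}, we represent truth by the equality of two terms. An entry of the grid is viewed as a tuple with one component $f(L_\lambda,R_\lambda)$ for each label $\lambda$. For $\lambda\neq\bot$, the terms $L_\lambda$ and $R_\lambda$ are viewed as tuples with one \emph{slot} for each pair $(\rho,l)$, where $\rho$ is a rule and $1\leq l\leq3$. In the patterns below, every unspecified place holds a new variable.

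  The term $k$ has one variable for both $L_{\mathsf S}$ and $R_{\mathsf S}$, and another for both $L_\#$ and $R_\#$. Each rule $\rho$, say $\lambda_1\cdots\lambda_r\Rightarrow\lambda$ at $(\alpha,\beta)$, gives a window $K_\rho$ with variables $y_0,\dots,y_r$ placed as follows.
  \begin{itemize}
  \item In the entry $(0,l-1)$, for $1\leq l\leq r$, the slot $(\rho,l)$ of $L_{\lambda_l}$ is $y_{l-1}$ and the slot $(\rho,l)$ of $R_{\lambda_l}$ is $y_l$.
  \item In the entry $(\alpha,\beta)$, which is none of the preceding ones, $L_\lambda$ is $y_0$ and $R_\lambda$ is $y_r$.
  \end{itemize}
  If $\lambda=\bot$, we replace $y_0$ by $a$ and $y_r$ by $a'$ throughout $K_\rho$. The resulting problem has polynomial size.

  Suppose that it has a solution. We claim that $L_\lambda=R_\lambda$ in every cell that carries $\lambda$. The term $k$ ensures this for the two initial labels. If it holds for the premises of an application, then $y_0,\dots,y_r$ all take the same value, so it holds for the conclusion. As $a\neq a'$, no cell carries $\bot$.

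  Conversely, suppose that no cell carries $\bot$. We define the entries in decreasing lexicographic order of $(i,j)$, in such a way that $L_\lambda=R_\lambda$ whenever the cell carries $\lambda$. Set $L_\bot:=a$ and $R_\bot:=a'$ everywhere. A slot of a given label in a given cell is used by at most one application. If it is unused, put $a$ there in both $L_\lambda$ and $R_\lambda$.

  Otherwise the slot belongs to premise number $l$ of an application with $r$ premises. The conclusion of this application lies in a lexicographically later cell, so its two terms $L'$ and $R'$ are already defined. For $0\leq h\leq r$, put
  \[v_h:=\begin{cases}L'&\text{if the first $h$ premises of the application hold,}\\ R'&\text{otherwise.}\end{cases}\]
  Fill the slot with $v_{l-1}$ in $L_{\lambda_l}$ and with $v_l$ in $R_{\lambda_l}$. If premise $l$ holds then $v_{l-1}=v_l$, so the required equality is maintained.

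  We have $v_0=L'$. We also have $v_r=R'$, because $L'=R'$ when all the premises hold. Hence each window at $(i,j)$ with $i,j<N$ is an instance of each $K_\rho$. Finally, $e_{0,0}$ is an instance of $k$, so the grid is a solution. \qed
\end{proof}

Since $\mathrm{P}\neq\mathrm{EXPTIME}$, every sound polynomial-time criterion misses some instance-neutral argument of a program with two clauses.

The theorem can also be phrased without filters. A substitution $\mu$ \emph{solves} the semi-unification inequality $s\leq t$ if $t\mu$ is an instance of $s\mu$.

\begin{corollary}\label{cor-semi}
  Solvability of systems $s\leq t_1,\dots,s\leq t_m$ with $\Var(t_l)\subseteq\Var(s)$ for all $l$ is EXPTIME-complete, already for $m=2$.
\end{corollary}
\begin{proof}
  Consider the clauses $p(s)\leftarrow p(t_l)$. If $\mu$ solves the system, then the ground instances of $s\mu$ form a ground invariant. Conversely, a ground invariant yields a solution by Lemma~\ref{lem-match} of Appendix 1. So the system is solvable iff $(p,1)$ is instance-neutral. \qed
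\end{proof}

\section{Lower Bounds for Arbitrary Term-Conditions}\label{sec-sigma}

By Corollary~\ref{cor-collapse}, only total filters can do more than instance filters. As in Example~\ref{ex-total}, they may let a step bind a variable of a distinguished argument. This variable may occur anywhere in another atom of the query, so every term-condition must tolerate the binding. We exploit this by building a program whose bindings are all harmless, except one that occurs at the end of a long accepting run of a counter machine.

\subsection{The Program of a Counter Machine}

A \emph{counter machine} $M$ has $k\geq1$ counters, finitely many states including $q_0$ and $q_f$, and finitely many transitions between states. A transition increments a counter, decrements a positive counter, or checks that a counter is zero. The machine may be non-deterministic. The \emph{initial configuration} is $(q_0,0,\dots,0)$. A run from it to the state $q_f$ is \emph{accepting}.

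We assume that every state is reachable from $q_0$ in the graph of transitions. This can be arranged without changing the accepting runs, by adding paths that consist of a zero test followed by a decrement of the same counter.

In this section, capital letters in clauses are variables. We write
\[x\cdot y:=f(a,f(x,y)),\qquad \ttup{t_1,\dots,t_m}:=t_1\cdot(t_2\cdot(\cdots(t_{m-1}\cdot t_m)\cdots)).\]
A \emph{tree} is a term built from variables with the operation $\cdot$. For a term $g$, called the \emph{guard}, we define numerals by
\[0_g:=(g\cdot g)\cdot g,\qquad (n+1)_g:=g\cdot n_g\;.\]

\begin{definition}[The Program $P_M$]
  The relation symbols of $P_M$ are $p$ and the states of $M$, all unary. There is a \emph{start clause}
  \[p(T)\leftarrow q_0(\ttup{G,T,0_G,\dots,0_G}).\]
  Each transition from $q$ to $q'$ on counter $j$ gives the clause
  \[q(\ttup{G,Z\cdot T,C_1,\dots,h,\dots,C_k})\leftarrow q'(\ttup{G,T,C_1,\dots,h',\dots,C_k}),\]
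  where $h$ and $h'$ stand in place of $C_j$ and are as follows:
  \[\begin{array}{l@{\qquad}l@{\qquad}l}
    &h&h'\\[0.5ex]
    \text{increment}&X&G\cdot X\\
    \text{decrement}&X\cdot(Y\cdot Y')&Y\cdot Y'\\
    \text{zero test}&(X\cdot Y)\cdot Y'&(X\cdot Y)\cdot Y'\;.
  \end{array}\]
  The \emph{final clause} is the fact
  \[q_f(\ttup{f(U,f(X,Y)),\;f(U,f(X',Y')),\;C_1,\dots,C_k}).\]
\end{definition}

Let $g$ be a variable. Then $n_g$ is an instance of $h$ iff the operation is allowed on the value $n$, and in that case the corresponding instance of $h'$ is the numeral of the new value. A forbidden operation succeeds too, but it binds the guard to a non-variable tree. The second component is a clock, which loses one cell at each transition. The final clause leaves $U$ unbound only if the guard is intact and the clock has run out.

\subsection{Its DN Filters}

\begin{lemma}\label{lem-exists}
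  If the lengths of the accepting runs of $M$ are bounded, then $(p,1)$ is neutral in $P_M$.
\end{lemma}
\begin{proof}
  Suppose that every accepting run has length less than $B$. For trees, let $\rd(x):=0$ if $x$ is a variable and $\rd(t\cdot t'):=1+\rd(t')$. Define a total filter $\Delta$ as follows. The condition for $p$ is the set of trees $t$ with $\rd(t)\geq B$. The condition for a state $q$ is the set of terms $\ttup{g,t,c_1,\dots,c_k}$ whose components are trees and such that
  \begin{itemize}
  \item $g$ is not a variable, or
  \item $g$ is a variable, and some run of length $\ell\geq B-\rd(t)$ leads from the initial configuration to a configuration $(q,n_1,\dots,n_k)$ with $c_j=(n_j)_g$ for all $j$.
  \end{itemize}
  These sets are non-empty. They are closed under \emph{tree substitutions}, which map variables to trees, because these do not decrease $\rd$. In particular they are closed under renaming.

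  A tree $t$ always unifies with a linear tree $s$ that shares no variable with it. Indeed, replacing the variables of $t$ by sufficiently deep complete trees gives an instance of $s$. Moreover, they have an mgu that is a tree substitution, since decomposing $t_1\cdot t_2=s_1\cdot s_2$ leaves only $t_1=s_1$ and $t_2=s_2$.

  We check the property of Proposition~\ref{prop-basic}(2). Let $A$ be the selected atom of a query that satisfies $\Delta$, and let $H$ be the head of the input clause.

  For the start clause and the transition clauses, the argument of $H$ is a linear tree. So $A$ and $H$ have an mgu $\theta$ that is a tree substitution. After $\theta$ is applied, the other atoms of the query still satisfy $\Delta$, and so does $H\theta=A\theta$. It remains to consider the body. If $G\theta$ is not a variable, the body satisfies $\Delta$. Suppose that $G\theta$ is a variable. For the start clause, the empty run is a witness, as $\rd(T\theta)\geq B$. For a transition clause, $h\theta$ is a numeral with a variable guard, so the transition is allowed at the end of the run that witnesses $H\theta$. Appending it increases $\ell$ by one, while $\rd$ of the clock decreases by one. The extended run is therefore a witness for the body.

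  For the final clause, let $A=q_f(\ttup{g,t,c_1,\dots,c_k})$. If $g$ is a variable, the witnessing run is accepting, so $\ell<B$ and $\rd(t)\geq1$. Hence $g$ or $t$ has the form $f(a,\dots)$, and every unifier of $A$ and $H$ maps $U$ to $a$. The argument of $H\{U/a\}$ is a linear tree. So the resolvent exists, and it is obtained from the other atoms by a tree substitution. \qed
\end{proof}

For a configuration $\kappa=(q,n_1,\dots,n_k)$ and any term $t$, let
\[\At(\kappa,t):=q(\ttup{g,t,(n_1)_g,\dots,(n_k)_g}),\]
where $g$ is a new variable, chosen afresh each time that the notation is used.

\begin{lemma}\label{lem-forced}
  Let $\Delta$ be a DN filter for $P_M$ that distinguishes $(p,1)$, and let $y$ be a variable.
  \begin{enumerate}
  \item There is a number $B$ such that $\At(\kappa,y)$ satisfies $\Delta$ whenever a run of length at least $B$ leads from the initial configuration to $\kappa$.
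  \item If a non-empty run leads from $\kappa$ to the state $q_f$, then $\At(\kappa,y)$ does not satisfy $\Delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  If $\Delta$ were partial, $\tau$ would be separated by Theorem~\ref{th-invariant}. The variable $T$ occurs in the head and in the body of each binary clause, so the argument of every state would be distinguished, a contradiction. Hence $\Delta$ is total, and Proposition~\ref{prop-basic}(2) applies.

  Suppose that $\At(\kappa,t)$ satisfies $\Delta$ and that a transition leads from $\kappa$ to $\kappa'$. The resolvent with the corresponding clause exists and satisfies $\Delta$. The head is linear, and the guard and the numerals are instances of their counterparts in it and share no variable with $t$. So the resolvent is $\At(\kappa',t')$, where $t'=T\theta$ and $\theta$ is an mgu of $t$ and $f(a,f(Z,T))$. There are two cases.
  \begin{itemize}
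  \item If $t=f(u,f(v,w))$, then $u$ is $a$ or a variable. Up to renaming, $t'$ is $w$ or $w\{u/a\}$ respectively, so $|t'|<|t|$.
  \item Otherwise $t$ is a variable or has the form $f(u,x)$ with $x$ a variable. Then $t'$ is a variable.
  \end{itemize}

  \emph{Item 1.} Take $t$ in the condition for $p$, and let $B:=|t|$. By the start clause, $\At(\kappa_0,t)$ satisfies $\Delta$, where $\kappa_0$ is the initial configuration. By the two cases above, the clock is a variable after $B$ transitions and remains one afterwards.

  \emph{Item 2.} Suppose that $\At(\kappa,y)$ satisfies $\Delta$. Let $\kappa'$ and $\kappa''$ be the last two configurations of the run, and let $c$ be the clause of its last transition. Following the run shows that the query
  \[\At(\kappa'',y),\;\At(\kappa',y)\]
  satisfies $\Delta$. Resolving its first atom with the final clause binds $y$ to the term $v:=f(U,f(X',Y'))$ and leaves $U$ unbound. So $\At(\kappa',v)$ satisfies $\Delta$. As the term-conditions are closed under renaming, so does the query
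  \[\At(\kappa',v),\;\At(\kappa',U).\]
  Resolving its first atom with $c$ binds $U$ to $a$. So $\At(\kappa',a)$ satisfies $\Delta$. But this atom does not unify with the head of $c$, which contradicts Proposition~\ref{prop-basic}(2). \qed
\end{proof}

\subsection{Undecidability Results}

We use three classical facts. Every recursively enumerable set $W_e$ is accepted by a deterministic counter machine computable from $e$ \cite{Minsky67}. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete under many-one reductions. There are two disjoint recursively enumerable sets that no decidable set separates. For the last two facts, see \cite{Soare87}.

\begin{theorem}\label{th-sigma}
  Deciding whether a given argument of a given program is neutral is $\Sigma^0_2$-complete. Hardness holds for programs with unary relation symbols, at most one atom in each body, and no function symbols other than $f$ and $a$.
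\end{theorem}
\begin{proof}
  Suppose that $(p,1)$ is neutral in $P_M$, and let $B$ be given by Lemma~\ref{lem-forced}. No accepting run has length greater than $B$, since both items of that lemma would apply to its penultimate configuration. With Lemma~\ref{lem-exists}, this shows that $(p,1)$ is neutral iff the accepting runs have bounded length.

  Given $e$, let $M$ increment its first counter an arbitrary number $n$ of times and then run a deterministic machine that stops in $q_f$ iff $n\in W_e$. There is exactly one accepting run for each $n\in W_e$, and its length is at least $n$. So $(p,1)$ is neutral iff $W_e$ is finite.

  For membership, Corollary~\ref{cor-collapse} shows that an argument is neutral iff it is instance-neutral or some total filter is DN. The first alternative is decidable. For the second, choose one term $t_b$ for each argument $b$. Consider the least total filter whose conditions contain these terms and such that every resolvent of a query satisfying it also satisfies it. Its conditions are recursively enumerable, uniformly in $P$ and $(t_b)$.

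  By Proposition~\ref{prop-basic}, this filter is DN iff every atom satisfying it unifies with each renamed head for its relation symbol. This is a $\Pi^0_1$ property. It holds whenever some total DN filter contains the $t_b$, because that filter contains the least one. Quantifying existentially over the finite family $(t_b)$ gives a $\Sigma^0_2$ definition. \qed
\end{proof}

One might hope at least to express the required filters in a decidable language of conditions, such as regular types or tree automata with equality constraints. This is impossible too.

\begin{theorem}\label{th-undecidable}
  There is a program with a neutral argument such that every DN filter distinguishing this argument has an undecidable term-condition.
\end{theorem}
\begin{proof}
  Let $W$ and $W'$ be disjoint recursively enumerable sets that no decidable set separates. Build $M$ in three phases. The first chooses $n$ by $n$ increments. The second reaches a state $q_1\neq q_f$ iff $n\in W$, and it does so in the configuration $\kappa_n:=(q_1,n,0,\dots,0)$. The third leads from $\kappa_n$ to $q_f$ iff $n\in W'$. There is no accepting run, so $(p,1)$ is neutral in $P_M$ by Lemma~\ref{lem-exists}.

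  Let $\Delta$ be a DN filter that distinguishes $(p,1)$, and let $D$ be the set of all $n$ such that $\At(\kappa_n,y)$ satisfies $\Delta$. By Lemma~\ref{lem-forced}, $D$ contains all but finitely many elements of $W$ and no element of $W'$. If the condition for $q_1$ were decidable, adding these finitely many elements to $D$ would give a decidable separating set. \qed
\end{proof}

\section{Related Works}\label{sec-related}

The closest works are those of Payet and Mesnard. Filters, derivation neutrality and the two syntactic criteria come from \cite{PM02}. Theorem~\ref{th-invariant}(2) extends the soundness theorem for associated terms proved there. In \cite{PM06}, the criteria are implemented for binary clauses and atomic queries. In \cite{PM09}, the approach is carried over to binary constraint logic programs, with a logical criterion that is complete over suitable constraint domains. That criterion tests a given filter whose conditions are constraints, and it refers to a stronger notion of neutrality, in which every resolvent must satisfy the filter. We know of no earlier lower bound for finding a DN filter in the sense of \cite{PM02}, nor for the size of its associated terms.

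The restriction to atomic queries in \cite{PM06} affects our results unevenly. The lower bounds for instance filters in Theorems~\ref{th-size}(1) and~\ref{th-exptime} remain valid under it, because for total instance filters the proof of Theorem~\ref{th-invariant}(1) only uses atomic queries. Corollary~\ref{cor-collapse} and Section~\ref{sec-sigma} use longer queries, and we do not claim them for the atomic definition.

Devienne, Leb\`egue and Routier \cite{DLR93} proved that it is undecidable whether a given atom loops with respect to one binary clause. Under the atomic definition, the looping atoms of a clause $p(s)\leftarrow p(t)$ form a DN filter if there are any. Their theorem then shows that one cannot decide whether a given atom satisfies a total DN filter. This argument does not apply to the definition of \cite{PM02}, as looping atoms need not survive the bindings made by other atoms. Lemma~\ref{lem-exists} is designed to control those bindings.

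Semi-unification is also close to our subject. It is undecidable \cite{KTU93}, even for two inequalities with the same left-hand side \cite{Dud22}. A single inequality can be decided in polynomial time \cite{KMNS91}. Corollary~\ref{cor-semi} lies between these results: forbidding extra variables on the right restores decidability, and the second inequality raises the cost to exponential time. EXPTIME-completeness and doubly exponential solutions are known for ML typability and acyclic semi-unification \cite{Mairson90,KTU94}. There, auxiliary variables on the right may be instantiated by the solution. A DN instance filter must instead tolerate all values of a variable that occurs only in a body, which is why we store the whole computation in one argument.

Our proofs borrow several tools. The coding of truth values by equalities is due to Dwork, Kanellakis and Mitchell \cite{DKM84}. The first step of Appendix 2 resembles left-linear semi-unification \cite{Henglein90} and relies on the regularity of prefix rewriting \cite{Caucal92,EHRS00}. Its second step adapts the backward propagation of Herbrand equalities of \cite{MRS05,GT07} to products of sets with unknown initial members.

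\section{Conclusion}

We have located the limits of criteria for neutral arguments, for non-empty term-conditions closed under renaming. For branching programs, the associated terms of \cite{PM02} are expressive enough. Using them completely is an EXPTIME-complete problem and may require doubly exponential terms. For arbitrary programs, no effective criterion is complete and no language of decidable conditions suffices.

These bounds concern the identification of neutral arguments. They do not say that a particular looping query is hard to recognize by other means. They also leave two questions. Is neutrality decidable for a single binary clause, with arbitrary term-conditions? And what is its exact degree of unsolvability if term-conditions may depend on the names of variables?

\begin{thebibliography}{10}

\bibitem{Apt97}
K.~R. Apt.
\newblock {\em From Logic Programming to Prolog}.
\newblock Prentice Hall, 1997.

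\bibitem{Caucal92}
D.~Caucal.
\newblock On the regular structure of prefix rewriting.
\newblock {\em Theoretical Computer Science}, 106(1):61--86, 1992.

\bibitem{DLR93}
P.~Devienne, P.~Leb\`egue, and J.-C. Routier.
\newblock Halting problem of one binary Horn clause is undecidable.
\newblock In {\em Proc. of STACS}, volume 665 of {\em LNCS}, 1993.

\bibitem{Dud22}
A.~Dudenhefner.
\newblock Constructive many-one reduction from the halting problem to semi-unification (extended version).
\newblock arXiv:2208.13428, 2022.

\bibitem{DKM84}
C.~Dwork, P.~C. Kanellakis, and J.~C. Mitchell.
\newblock On the sequential nature of unification.
\newblock {\em Journal of Logic Programming}, 1(1):35--50, 1984.

\bibitem{EHRS00}
J.~Esparza, D.~Hansel, P.~Rossmanith, and S.~Schwoon.
\newblock Efficient algorithms for model checking pushdown systems.
\newblock In {\em Proc. of CAV}, volume 1855 of {\em LNCS}, 2000.

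\bibitem{GT07}
S.~Gulwani and A.~Tiwari.
\newblock Assertion checking unified.
\newblock In {\em Proc. of VMCAI}, volume 4349 of {\em LNCS}, 2007.

\bibitem{Henglein90}
F.~Henglein.
\newblock Fast left-linear semi-unification.
\newblock In {\em Proc. of ICCI}, volume 468 of {\em LNCS}, pages 82--91, 1990.

\bibitem{KMNS91}
D.~Kapur, D.~Musser, P.~Narendran, and J.~Stillman.
\newblock Semi-unification.
\newblock {\em Theoretical Computer Science}, 81(2):169--187, 1991.

\bibitem{KTU93}
A.~J. Kfoury, J.~Tiuryn, and P.~Urzyczyn.
\newblock The undecidability of the semi-unification problem.
\newblock {\em Information and Computation}, 102(1):83--101, 1993.

\bibitem{KTU94}
A.~J. Kfoury, J.~Tiuryn, and P.~Urzyczyn.
\newblock An analysis of ML typability.
\newblock {\em Journal of the ACM}, 41(2):368--398, 1994.

\bibitem{Mairson90}
H.~G. Mairson.
\newblock Deciding ML typability is complete for deterministic exponential time.
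\newblock In {\em Proc. of POPL}, pages 382--401, 1990.

\bibitem{Minsky67}
M.~Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice Hall, 1967.

\bibitem{MRS05}
M.~M\"uller-Olm, O.~R\"uthing, and H.~Seidl.
\newblock Checking Herbrand equalities and beyond.
\newblock In {\em Proc. of VMCAI}, volume 3385 of {\em LNCS}, 2005.

\bibitem{PW78}
M.~S. Paterson and M.~N. Wegman.
\newblock Linear unification.
\newblock {\em Journal of Computer and System Sciences}, 16(2):158--167, 1978.

\bibitem{PM02}
E.~Payet and F.~Mesnard.
\newblock A generalization of the lifting lemma for logic programming.
\newblock arXiv:cs/0212026, 2002.

\bibitem{PM06}
E.~Payet and F.~Mesnard.
\newblock Nontermination inference of logic programs.
\newblock {\em ACM Transactions on Programming Languages and Systems}, 28(2):256--289, 2006.

\bibitem{PM09}
E.~Payet and F.~Mesnard.
\newblock A non-termination criterion for binary constraint logic programs.
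\newblock {\em Theory and Practice of Logic Programming}, 9(2), 2009. arXiv:0807.3451.

\bibitem{Plotkin70}
G.~D. Plotkin.
\newblock A note on inductive generalization.
\newblock {\em Machine Intelligence}, 5:153--163, 1970.

\bibitem{Soare87}
R.~I. Soare.
\newblock {\em Recursively Enumerable Sets and Degrees}.
\newblock Springer-Verlag, 1987.

\end{thebibliography}

\section{Appendix 1: Proof of Theorem~\ref{th-invariant}}

Throughout, $c:=H\leftarrow\B$ is a clause of $P$, renamed apart from the terms and queries under consideration. The distinguished arguments of $H$ are $b_1,\dots,b_n$.

\subsection{From Filters to Invariants}

\begin{lemma}\label{lem-passive}
  Let $\Delta$ be DN for $P$, and suppose that it is partial or is an instance filter. Then $\tau$ is separated, and every $\bar t\in S_{b_1}\times\dots\times S_{b_n}$ is an instance of $H^+$.
\end{lemma}
\begin{proof}
  Suppose first that $\Delta$ is a total instance filter. Separation is then trivial. Replace the variables of $\bar t$ by distinct new constants. The result still satisfies the term-conditions, so it unifies with $H^+$ by Proposition~\ref{prop-basic}(2). Hence $\bar t$ is an instance of $H^+$.

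  Now let $\Delta$ be partial, and fix an undistinguished argument. For a variable $v$, let $W(v)$ be an atom that satisfies $\Delta$, has $v$ at this argument, and has only new variables elsewhere. These atoms let us observe bindings.

  Let $A$ and $A'$ be atoms with the relation symbol of $H$, defined as follows. The arguments of $A$ are distinct new variables, $A'^+=\bar t$, and $A'^-=A^-$. Let $v_1,\dots,v_m$ be the variables of $A'$, and put
  \[Q:=A,W(v_1),\dots,W(v_m),\qquad Q':=A',W(v_1),\dots,W(v_m).\]
  Then $Q'$ is $\Delta$-more general than $Q$. Resolve $A$ with $c$, using the mgu that binds the variables of $A$ to the arguments of $H$, and call the resolvent $Q_1$.

  As $\Delta$ is DN, $A'$ and $H$ have an mgu $\theta$, and the resolvent $Q'_1$ satisfies $Q_1'^-\eta=Q_1^-$ for some $\eta$. The body atoms and the atoms $W(v_j)$ give
  \[\B^-\theta\eta=\B^-,\qquad A'^-\theta\eta=H^-,\qquad \bar t\theta\eta=\bar t.\]
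  Since $A'\theta=H\theta$, we obtain $H^-\theta\eta=H^-$ and $H^+\theta\eta=\bar t$. So $\bar t$ is an instance of $H^+$. Moreover, $\theta\eta$ fixes the variables of $H^-$ and $\B^-$, while it maps those of $H^+$ to subterms of $\bar t$, which contain no variable of $c$. Hence $\tau$ is separated. \qed
\end{proof}

We can now prove item~1 of the theorem. Let $G_b$ be the set of ground instances of the members of $S_b$, and let $\bar g\in G_H$. By closure under renaming, $\bar g=\bar t\gamma$ for some $\bar t\in S_{b_1}\times\dots\times S_{b_n}$ with variable disjoint components. By the lemma, $\bar t=H^+\mu$ for some $\mu$ that only binds variables of $H^+$. This gives (I1).

The atom $H\mu$ satisfies $\Delta$, and its resolvent with $c$ is a variant of $\B\mu$. So $\B\mu$ satisfies $\Delta$ by Proposition~\ref{prop-basic}(1). Let $\sigma$ make $c$ ground, with $H^+\sigma=\bar g$. Then $\B\sigma$ is the instance of $\B\mu$ obtained by applying $\gamma$ to the variables of $\bar t$ and $\sigma$ to the others. This gives (I2). \qed

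\subsection{From Invariants to Filters}

\begin{lemma}\label{lem-lgg}
  Let $u_1,\dots,u_m$ be variable disjoint lgg's of non-empty sets $G_1,\dots,G_m$ of ground terms. A tuple $\bar v$ that is more general than every member of $G_1\times\dots\times G_m$ is more general than $(u_1,\dots,u_m)$.
\end{lemma}
\begin{proof}
  For each $i$ we have $u_i=v_i\mu_i$ for some $\mu_i$. Suppose that a variable $x$ occurs in $v_i$ and $v_j$ with $i\neq j$. Members of $G_i$ and $G_j$ can be chosen independently, so $x$ matches the same ground term $w$ in all of them. Thus $v_i\{x/w\}$ still generalizes $G_i$, hence also $u_i$, and so $x\mu_i=w$. Likewise $x\mu_j=w$. The $\mu_i$ therefore agree on shared variables. \qed
\end{proof}

Let $(G_b)$ be a ground invariant. Choose lgg's $u_b$ of the $G_b$ that are pairwise variable disjoint, and put $\bar u:=(u_{b_1},\dots,u_{b_n})$.

\begin{lemma}\label{lem-match}
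  There is a substitution $\mu$, which only binds variables of $H^+$, such that $H^+\mu=\bar u$. Moreover, if $t$ is the term at a distinguished argument $b$ of an atom of $\B$, then $t\mu$ is an instance of $u_b$.
\end{lemma}
\begin{proof}
  The first claim follows from (I1) and Lemma~\ref{lem-lgg}. Let $\bar y$ list the variables of $c$ outside $H^+$. Let $\Omega$ be the product of $G_H$ with one copy of the set of all ground terms for each variable of $\bar y$. The lgg of the set of all ground terms is a variable, so Lemma~\ref{lem-lgg} applies to $\Omega$ and $(\bar u,\bar y)$.

  Each member of $\Omega$ has the form $(\bar u,\bar y)\delta$, and then $t\mu\delta\in G_b$ by (I2). So $\delta$ extends to a unifier of $t\mu$ and a fresh variant $u'$ of $u_b$. Let $\delta_0$ be an mgu of these two terms. Then $(\bar u,\bar y)\delta_0$ is more general than every member of $\Omega$. By Lemma~\ref{lem-lgg}, $(\bar u,\bar y)\delta_0\zeta=(\bar u,\bar y)$ for some $\zeta$. Hence $t\mu=t\mu\delta_0\zeta=u'\delta_0\zeta$. \qed
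\end{proof}

To prove item~2, let $\tau$ be separated and let $\Delta$ be the instance filter given by the $u_b$. Consider a step from $Q=\A,A,\C$ to $Q_1=(\A,\B,\C)\theta$. Let $Q'=\A',A',\C'$ be $\Delta$-more general than $Q$, with $Q'^-\eta=Q^-$, where $\eta$ only binds variables of $Q'$.

As $A'$ satisfies $\Delta$, we have $A'^+=\bar u\delta$ for some $\delta$ that only binds variables of $\bar u$. Let $\nu$ be the restriction of $\mu\delta$ to $\Var(H^+)$. Then $H^+\nu=A'^+$, and $\nu$ is an mgu of these two tuples. It leaves $Q'$ unchanged and, by separation, also $H^-$ and $\B^-$. By Lemma~\ref{lem-match}, $\B\nu$ satisfies $\Delta$.

The substitution $\eta\theta$ unifies $A'^-$ and $H^-$. So these tuples have an mgu $\theta'$, and $\eta\theta=\theta'\zeta$ for some $\zeta$. Then $\nu\theta'$ is an mgu of $A'$ and $H$, with resolvent $Q'_1=(\A',\B\nu,\C')\theta'$. This query satisfies $\Delta$, because the term-conditions are closed under instantiation. Finally,
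\[Q_1'^-\zeta=(\A',\B,\C')^-\eta\theta=Q_1^-.\]
So $Q'_1$ is $\Delta$-more general than $Q_1$. \qed

\section{Appendix 2: Proof of Theorem~\ref{th-upper}}

\subsection{Context}

By Theorem~\ref{th-invariant}, it suffices to try each separated set $\tau$ that contains the given argument and to decide whether it has a ground invariant. There are at most $2^{|P|}$ such sets. Fix one, and erase all undistinguished arguments from $P$.

For a clause $c$, we write $s_1,\dots,s_n$ for the terms of its head and $b_1,\dots,b_n$ for the corresponding arguments. A \emph{call} of $c$ is a pair $(b,t)$, where $t$ is the term at the argument $b$ of a body atom. A variable of $c$ is \emph{local} if it occurs in no $s_i$. Below, ``exponential'' means at most $2^{\poly(|P|)}$.

\subsection{Forced Function Symbols}

The \emph{demands} form the least set of triples $(b,\pi,h)$, with $\pi$ a path and $h$ a function symbol or constant, that is closed under the following rules for each clause $c$.
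\begin{description}
\item[(D1)] If $s_i$ has $h$ at $\pi$, then $(b_i,\pi,h)$ is a demand.
\item[(D2)] Let $(b,t)$ be a call of $c$, and let a variable occur at the path $\alpha$ in $t$ and at the path $\beta$ in $s_i$. If $(b,\alpha\pi,h)$ is a demand, then so is $(b_i,\beta\pi,h)$.
\end{description}
Let $(G_b)$ be a ground invariant. By induction, using (I1), (I2) and the non-emptiness of the sets, every member of $G_b$ has $h$ at $\pi$ for each demand $(b,\pi,h)$. So we reject $\tau$ if there are infinitely many demands, or two demands that differ only in $h$.

Write a demand as the word $b\pi h$. Then (D2) is the prefix rewriting rule $b\alpha\rightarrow b_i\beta$. The words reachable from a finite set by a finite prefix rewriting system are accepted by a non-deterministic finite automaton computable in polynomial time \cite{Caucal92,EHRS00}. We can therefore test finiteness. In the finite case the demands have polynomial length, and we can list them in exponential time.

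If $(b,\pi j,h)$ is a demand, then so is $(b,\pi,h')$ for some $h'$ of arity at least $j$. This follows by induction on the two rules, using (D1) when (D2) is applied with an empty suffix. Hence the demands on $b$ are exactly the non-variable nodes of a linear term $\ell_b$ of exponential size. Let $\bar x_b$ be its tuple of variables, chosen new for each $b$.

For a clause $c$, let $\theta_c$ map each head variable to the subterm of $\ell_{b_i}$ at $\beta$, for one chosen occurrence $\beta$ of this variable in some $s_i$. This subterm exists by (D1). Let $E_c$ be the set of equations $s_i\theta_c=\ell_{b_i}$. A ground instance $(\ell_{b_1},\dots,\ell_{b_n})\gamma$ is an instance of $(s_1,\dots,s_n)$ iff $\gamma$ solves $E_c$, and the matching substitution is then given by $\theta_c\gamma$.

If a ground invariant exists, then $t\theta_c$ is an instance of $\ell_b$ for each call $(b,t)$ of $c$. As $\ell_b$ is linear, it is enough to check that $t\theta_c$ has $h$ at $\pi$ for each demand $(b,\pi,h)$. If a prefix of $\pi$ leads to a head variable in $t$, this follows from (D2). Otherwise take $\sigma$ as in (I2), mapping the local variables to a new constant. Then $t\sigma$ has $h$ at $\pi$, and hence so does $t$. We reject $\tau$ if this test fails for some call. If not, we write $t\theta_c=\ell_b\{\bar x_b/\bar r\}$ and call $\bar r$ the \emph{update} of the call.

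Ground invariants now correspond to families of non-empty sets $V_b$ of ground values for $\bar x_b$ with the following property.
\begin{description}
\item[(V)] Let $c$ be a clause, and let $\gamma$ give each $\bar x_{b_i}$ a value in $V_{b_i}$ and each local variable any ground value. Then $\gamma$ solves $E_c$, and $\bar r\gamma\in V_b$ for each call $(b,t)$ of $c$ with update $\bar r$.
\end{description}

\subsection{Forced Equations}

An equation can be checked on a product one factor at a time.

\begin{lemma}\label{lem-axes}
  Let $V_1,\dots,V_m$ be sets of ground values for disjoint tuples of variables, and let $\bar v_i\in V_i$. Suppose that an equation over these variables holds at every point of $V_1\times\dots\times V_m$ that differs from $(\bar v_1,\dots,\bar v_m)$ in at most one factor. Then it holds on the whole product.
\end{lemma}
\begin{proof}
  The equation has a solution, so it decomposes into equations $x=t$ with $x$ a variable. Consider one of them, with $x$ in the first tuple, say. Varying only a factor $j\neq1$ does not change the value of $x$, hence not that of $t$. So each variable of the $j$-th tuple that occurs in $t$ is constant on $V_j$. Both sides thus take the same values at any point $(\bar w_1,\dots,\bar w_m)$ as at $(\bar w_1,\bar v_2,\dots,\bar v_m)$, where they are equal. \qed
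\end{proof}

For each $b$, introduce a new tuple $\bar z_b$ of variables, which stands for one unknown member of $V_b$. Let $\bar z$ collect them all. Let $e$ be an equation over $\bar z$, the tuples $\bar x_{b_1},\dots,\bar x_{b_n}$ and the local variables of a clause $c$. Its \emph{sections} with respect to $c$ are the following equations.
\begin{itemize}
\item For each $i$, replace $\bar x_{b_j}$ by $\bar z_{b_j}$ for all $j\neq i$, and replace the local variables by $a$. This section has \emph{type} $b_i$.
\item Replace every $\bar x_{b_j}$ by $\bar z_{b_j}$, at most one local variable by $a'$, and the other local variables by $a$. These sections have \emph{type} $0$.
\end{itemize}

The algorithm maintains a set of equations for each type, written $\Phi_b$ and $\Phi_0$ and initially empty. To \emph{submit} an equation is to add it to the set of its type, unless every ground solution of that set already satisfies it.
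\begin{enumerate}
\item For each clause $c$, submit the sections of the equations of $E_c$.
\item Whenever an equation $e$ is added to $\Phi_b$, do the following for each call $(b,t)$ of a clause $c$, with update $\bar r$: submit the sections of $e\{\bar x_b/\bar r\}$ with respect to $c$.
\item When nothing remains to be submitted, accept iff the system
  \[\Psi:=\Phi_0\cup\bigcup_b\Phi_b\{\bar x_b/\bar z_b\}\]
  is unifiable.
\end{enumerate}

\paragraph{Correctness.}
Suppose that $(V_b)$ satisfies (V), and give each $\bar z_b$ a value in $V_b$. By induction, every submitted equation of type $b$ holds on $V_b$, and every submitted equation of type $0$ holds. So these values solve $\Psi$.

Conversely, fix a ground solution of $\Psi$ as the value of $\bar z$. Let $V_b$ be the set of ground values of $\bar x_b$ that then solve $\Phi_b$. It contains the value of $\bar z_b$. Let $e$ be an equation whose sections were submitted in step 1 or 2. All of them hold, those of type $b$ on the whole of $V_b$.

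We apply Lemma~\ref{lem-axes} to $e$. The factors are the sets $V_{b_i}$, with the values of the $\bar z_{b_i}$ as base points, and one copy of the set of ground terms for each local variable, with base point $a$. The hypothesis holds for the latter factors too, because an equation in one unknown with two distinct solutions is an identity. So $e$ holds on the whole product. Since this covers all equations of steps 1 and 2, property (V) follows.

\paragraph{Cost.}
Let $d$ be the total number of variables in $\bar z$ and the $\bar x_b$, which is exponential. A set of equations implies an equation iff it is not unifiable or its mgu unifies this equation. So each addition either makes its set non-unifiable or increases the number of variables bound by an idempotent mgu. Each set therefore receives at most $d+1$ equations.

Represent terms as graphs with shared subterms. Every submitted equation arises from some $E_c$ through a chain of added equations, and this chain has exponential length. Each link substitutes one update and takes one section, which adds exponentially many nodes. So all the graphs have exponential size. Unification and the implication test take polynomial time on such graphs \cite{PW78}. Hence the algorithm runs in exponential time.

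If it accepts, $\Psi$ has a ground solution represented by a graph of exponential size. Each $G_b$ then contains a term of size at most $2^{2^{\poly(|P|)}}$, and the lgg of $G_b$ is no larger than this term. By Theorem~\ref{th-invariant}(2), these lgg's give the required filter. \qed

\end{document}
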